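\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{optprob}{Optimization Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\risk}{\mathcal{L}}
\newcommand{\srisk}{\widetilde{\mathcal{L}}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
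\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}

\title{Agnostically Learning Wide ReLU Networks in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an agnostic learning algorithm for depth-two ReLU networks that runs in
time polynomial in the dimension, the number of hidden units, and $1/\eps$. The
networks may have bounded biases, output weights of any sign and size, and
polynomially more hidden units than dimensions, provided that the hidden weight
vectors are well conditioned. The marginal may be any unknown distribution whose
density is within a constant factor of the Gaussian density. For arbitrary labels
and any constant $\eta>0$, the hypothesis has square loss at most
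$(1+\eta)\opt+\eps$. If the best network misses the regression function by at most
a constant multiple of its smallest output weight, the loss is at most $\opt+\eps$.
To our knowledge, no approximation factor independent of the width was previously
known for this class in polynomial time.

The main tool is an algorithm for noisy tensor reconstruction that works at every
noise level and loses only a constant factor in the Frobenius norm. We alternate it
with a convex regression. In each round, either the regression already matches the
best network, or its solution is so close to that network that the error in the
hidden weights is halved.
\end{abstract}

\section{Introduction}

Let $\mathcal{X}=\R^n$ and let $\sigma(t)=\max(0,t)$. A \emph{depth-two network}
with $k$ hidden ReLUs is a function
\[
 f(\vx)=f_0(\vx)+\sum_{i=1}^k a_i\,\sigma(\vw_i\cdot\vx-b_i),
\]
where $f_0$ is affine and the $\vw_i$ are unit vectors. For a distribution $\D$ on
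$\mathcal{X}\times\R$, the square loss of a hypothesis $h$ is
$\risk(h)=\E_{(\vx,y)\sim\D}[(h(\vx)-y)^2]$. Fix a class $\mathcal C$ of networks,
and consider two problems.

\begin{problem}[Recovering a Network]\label{prob:rec}
Given examples from $\D$, where $\E[y\mid\vx]=f(\vx)$ for some $f\in\mathcal C$,
find $h$ with $\risk(h)\le\risk(f)+\eps$.
\end{problem}

\begin{problem}[Agnostically Learning a Network]\label{prob:ag}
Given examples from $\D$ with arbitrary labels, find $h$ whose loss is close to
$\opt=\inf_{f\in\mathcal C}\risk(f)$.
\end{problem}

In both problems $h$ may be any efficiently computable function. When the marginal
is Gaussian and the $\vw_i$ are well conditioned, Problem~\ref{prob:rec} has several
polynomial-time solutions \cite{JSA,ZSJBD,GLM,BJW,ATV}. Their perturbation bounds
lose factors polynomial in $n$ and $k$, so they say little once the model is
noticeably wrong.

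For Problem~\ref{prob:ag}, Goel, Kanade, Klivans and Thaler \cite{GKKT} obtain loss
$\opt+\eps$ for norm-bounded networks, under any distribution on the sphere, in time
$2^{O(\sqrt k/\eps)}n^{O(1)}$. They ask for a better dependence on $\eps$. Even under
the Gaussian, the known algorithms for output weights of both signs have a running
time whose exponent grows with $1/\eps$ or with the size of the network. We remove
both dependences for well-conditioned networks.

\subsection{Well-Conditioned Networks}

We call a ReLU network \emph{well conditioned} if its biases are bounded by a
constant and, for some constant $\ell$, the $k\times k$ matrix with entries
$(\vw_i\cdot\vw_j)^\ell$ has constant condition number. The output weights $a_i$ are
unrestricted.

The case $\ell=1$ says that the first layer is a well-conditioned matrix. Larger
$\ell$ allows $k\gg n$. If $|\vw_i\cdot\vw_j|\le\mu$ for $i\ne j$ and
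$k\mu^\ell\le1/2$, then all eigenvalues lie in $[1/2,3/2]$ by Gershgorin's theorem.
Thus any $\poly(n)$ directions with pairwise inner products $n^{-\Omega(1)}$ qualify.
With high probability this includes $\poly(n)$ random directions.

We call a marginal \emph{near-Gaussian} if its density is within a constant factor of
the standard Gaussian density. The learner does not know this density. For example,
an adversary may inspect each Gaussian example and delete it with any probability
up to $0.99$.

\subsection{Our Contributions}

In this introduction the marginal is near-Gaussian, $\mathcal C$ is the class of
well-conditioned networks of all widths, and the labels are scaled so that
$\E[y^4]\le1$. A different scale only changes $\eps$. Theorem~\ref{thm:formal} gives
the dependence on all parameters.

\begin{theorem}\label{thm:ptas}
For every constant $\eta>0$, there is an algorithm that runs in time
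$\poly(n,1/\eps)$ and outputs $h$ with $\risk(h)\le(1+\eta)\opt+\eps$.
\end{theorem}

The width does not appear in the running time because $k\le n^\ell$. The factor
$1+\eta$ is paid only on the misspecification of the model, and not on the variance
of $y$ given $\vx$. When the misspecification is bounded, the factor disappears.

\begin{theorem}\label{thm:exact}
For every constant $B$, there is an algorithm that runs in time $\poly(n,1/\eps)$ and
outputs $h$ with $\risk(h)\le\risk(f)+\eps$ for every $f\in\mathcal C$ such that
$|\E[y\mid\vx]-f(\vx)|\le B\min_i|a_i|$ for all $\vx$.
\end{theorem}

The constant $B$ can be large. An adversary may then cancel whole hidden units almost
entirely and add false ones, so the parameters of $f$ cannot be recovered.

Both theorems extend to networks in which every unit has its own unknown activation
function. They rest on the following result about tensors.

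\begin{theorem}\label{thm:tensor}
Let $T=\sum_i\lambda_i\,\vp_i\otimes\vq_i\otimes\vq_i+E$, where the unit vectors
$\vp_i$ and $\vq_i$ form two matrices of constant condition number. Given $T$, one can
compute in polynomial time a list $V$ of unit vectors such that
\[
 \sum_i\lambda_i^2\,\min_{\vv\in V}\sin^2\angle(\vq_i,\vv)\le O(\|E\|_F^2)+\eps .
\]
\end{theorem}

There is no assumption on the size of $E$ or on the ratios between the $\lambda_i$.

Our setting is narrower than that of \cite{GKKT} in three respects. We restrict the
marginal, we assume conditioning, and we treat only agnostic learning with the square
loss. In particular, we do not improve their bound for arbitrary distributions.

\subsection{Applications to Convex Piecewise Regression}

Magnani and Boyd \cite{MB} study the fitting of data by a sum of $k$ terms, each a
maximum of two affine functions. The algorithm of \cite{GKKT} for this problem takes
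time $2^{O(k^2/\eps)}n^{O(1)}$. Under our assumptions we obtain an approximation
scheme that is polynomial in $n$, $k$ and $1/\eps$ (Section~\ref{sec:apps}).

\subsection{Hardness}

The exponent of our running time is polynomial in $1/\eta$ and $B$. Known lower bounds
for one ReLU imply that a polynomial dependence on each is necessary for statistical
query algorithms (Section~\ref{sec:hard}).

\subsection{Techniques and Related Work}

Suppose we have a list $V$ of directions. Let $\theta_i$ be the sine of the angle
between $\vw_i$ and the nearest member of $V$, and let $\Theta=\sum_ia_i^2\theta_i^2$.
We regress on functions that have high degree along one direction of $V$ and constant
degree $r$ in the other directions. We show that some combination $p$ of these
functions is within squared distance $\gamma\Theta$ of $f$, and exceeds the target
loss by at most $\gamma\Theta$. Here $\gamma\to0$ as $r\to\infty$, at a rate that does
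not depend on $k$.

The regression is over a convex set, so its solution $h$ improves on $p$ by at least
the squared distance between them. Thus either $h$ already has the target loss, or $h$
is within squared distance $O(\gamma\Theta)$ of $f$. In the second case we apply
Theorem~\ref{thm:tensor} to the Hermite coefficients of $h$ and get a list with error
$O(\gamma\Theta)\le\Theta/2$. It is essential that Theorem~\ref{thm:tensor} loses only
a constant factor, since this factor determines $r$ and hence the exponent.

Several ingredients come from earlier work. Polynomial regression localized around an
approximate direction is due to Daniely \cite{Dan}, and was used by Diakonikolas et
al.\ \cite{DGKKS} to obtain an approximation scheme for one ReLU. The gain from
leaving a nonconvex class is familiar in statistics \cite{LBW,Aud}. Our use of
clipping follows \cite{GKKT}. Reading hidden weights off Hermite tensors goes back to
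\cite{JSA}, and \cite{ATV} combine several orders to handle biases and $k>n$. The
search for rank-one matrices in a subspace appears in \cite{FVD,KP}. The first stage
of our tensor algorithm adapts the random contractions and spectral truncation of
\cite{MSS,SS,HSS}. What we add is an error bound for each component, at that
component's own scale, such that the squared bounds sum to $O(\|E\|_F^2)$.

The closest agnostic result is the approximation scheme of Liu, Wang and Yan
\cite{LWY} for Gaussian marginals. It is proper and needs no conditioning, but its
exponent depends on the architecture, which must be fixed. The algorithm of
\cite{DIKR} for multi-index models takes time exponential in the number of indices and
in $1/\eps$. Running times polynomial in the width were recently obtained for networks
whose output weights are all, or all but a few, positive \cite{Zhe,DDWZ,Few}. Those
classes are incomparable with ours.

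\section{Preliminaries}

\subsection{Notation}

We assume $n\ge2$. Let $\G$ be the standard Gaussian measure, and let $\varphi$ be its
density on $\R$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to
$L^2(\G)$, and $\|\cdot\|_\D$ is the norm of $L^2(\D)$. For vectors and tensors,
$\|\cdot\|$ is the Euclidean norm. For linear maps, $\|\cdot\|_F$ and $\|\cdot\|_\op$
are the Frobenius and operator norms. For unit vectors we write
$\sin(\vw,\vv)=\sqrt{1-(\vw\cdot\vv)^2}$ and
$\sin(\vw,V)=\min_{\vv\in V}\sin(\vw,\vv)$. We let $[j]=\{1,\dots,j\}$. Running times
count real arithmetic operations, and we treat singular value decompositions and
Gaussian sampling as exact.

\subsection{Concept Classes}

Let $\kappa\ge1$. Unit vectors $\vq_1,\dots,\vq_k\in\R^N$ are
\emph{$\kappa$-conditioned} if
$\|\vc\|/\kappa\le\|\sum_ic_i\vq_i\|\le\kappa\|\vc\|$ for all $\vc\in\R^k$. In that
case $k\le N$. Applying the definition to each coordinate gives, for any vectors
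$\vz_i$,
\begin{equation}\label{eq:frame}
 \kappa^{-2}\sum_i\|\vz_i\|^2\le\Big\|\sum_i\vq_i\otimes\vz_i\Big\|^2
 \le\kappa^2\sum_i\|\vz_i\|^2 .
\end{equation}
If $Q$ has columns $\vq_i$, the \emph{dual vectors} $\vq_i^*$ are the columns of
$Q(Q^TQ)^{-1}$. This matrix has operator norm at most $\kappa$, and
$\vq_i^*\cdot\vq_j$ is $1$ if $i=j$ and $0$ otherwise.

\begin{definition}[$\Net(\ell,\kappa)$]\label{def:class}
The class $\Net(\ell,\kappa)$ consists of the functions
$f(\vx)=f_0(\vx)+\sum_{i=1}^ka_i\,g_i(\vw_i\cdot\vx)$, for any $k\ge1$, where $f_0$ is
affine, $a_i\neq0$, the $\vw_i$ are unit vectors, and:
\begin{enumerate}
\item[(i)] each $g_i$ is $1$-Lipschitz, and $g_i'$ has total variation at most $1$;
\item[(ii)] each $g_i$ has distance at least $1/\kappa$ in $L^2(\G)$ from the
polynomials of degree less than $3\ell$;
\item[(iii)] the vectors $\vw_i^{\otimes\ell}$ are $\kappa$-conditioned.
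\end{enumerate}
We write $a_{\min}=\min_i|a_i|$. For a nonempty list $V$ of unit vectors, we write
$\Theta(V)=\sum_ia_i^2\sin^2(\vw_i,V)$.
\end{definition}

The function $\sigma(t-b)$ satisfies (i). Its distance in (ii) is positive and
continuous in $b$, and so is bounded below when $b$ is bounded. Hence well-conditioned
ReLU networks lie in $\Net(\ell,\kappa)$ for constants $\ell$ and $\kappa$. By moving
constants into $f_0$, we assume from now on that every $g_i$ has Gaussian mean zero.

\subsection{Learning Model}

We say that $\D$ is \emph{$\kappa$-Gaussian} if $\E[y^4]\le1$ and the density of its
marginal with respect to $\G$ takes values in $[1/\kappa,\kappa]$. Then
$\|F\|^2/\kappa\le\|F\|_\D^2\le\kappa\|F\|^2$ for every function $F$ of $\vx$. Let
$\bar y(\vx)=\E[y\mid\vx]$. Our algorithm pays nothing for misspecification that does
not concentrate on thin slabs.

\begin{definition}[Spread Functions]
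A function $\rho$ is \emph{$\beta$-spread} if $\|\rho\|\le\beta$ and, for every unit
vector $\vv$ and interval $I$,
\[
 \E_{\vx\sim\G}\big[\rho(\vx)^2\,\mathbb{I}(\vv\cdot\vx\in I)\big]\le\beta^2|I| .
\]
\end{definition}

Since $\varphi\le1$, every function bounded in magnitude by $\beta$ is $\beta$-spread.

\subsection{Hermite Analysis}

Let $H_j$ be the orthonormal Hermite polynomials, and let
$\hat g(j)=\langle g,H_j\rangle$. A Lipschitz function $g$ satisfies
\begin{equation}\label{eq:sobolev}
 \sum_jj\,\hat g(j)^2=\|g'\|^2,\qquad\text{and so}\qquad
 \sum_{j>r}\hat g(j)^2\le\|g'\|^2/r .
\end{equation}
There is a linear isometry $I_j$ from symmetric tensors of order $j$ onto the
degree-$j$ Hermite subspace of $L^2(\G)$, with
$I_j(\vw^{\otimes j})=H_j(\vw\cdot\vx)$ for unit $\vw$ (see \cite{Jan}). We extend
$I_j$ to all tensors by symmetrizing first, which does not increase norms. For
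orthonormal $\vv$ and $\vz$,
\begin{equation}\label{eq:product}
 I_j\big(\vv^{\otimes(j-s)}\otimes\vz^{\otimes s}\big)
 =\tbinom js^{-1/2}H_{j-s}(\vv\cdot\vx)\,H_s(\vz\cdot\vx).
\end{equation}
For $F\in L^2(\G)$, let $F_{[j]}$ be the symmetric tensors with
$F=\sum_jI_j(F_{[j]})$.

\subsection{Concentration and Optimization Bounds}

\begin{theorem}[{\cite[Theorem 4.1.1]{Tro}}]\label{thm:series}
If the $A_m$ are symmetric $N\times N$ matrices and the $g_m$ are independent standard
Gaussians, then
$\E\|\sum_mg_mA_m\|_\op\le(2\ln(2N)\,\|\sum_mA_m^2\|_\op)^{1/2}$.
\end{theorem}

\begin{theorem}[\cite{NJLS}]\label{thm:sgd}
Consider a convex function on a Euclidean ball of radius $A$, with unbiased stochastic
gradients of second moment at most $G^2$. After $m$ steps, projected stochastic
gradient descent returns a point whose expected suboptimality is $O(AG/\sqrt m)$.
\end{theorem}

\subsection{Approximation Theory}

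The next lemma approximates a network using constant degree across the known
directions. The error is controlled in two ways, and neither bound depends on $k$.

\begin{lemma}\label{lem:approx}
Let $f\in\Net(\ell,\kappa)$, let $V$ be a nonempty list of unit vectors, and let
$r\ge\ell$ be an integer. Let $\vv_i\in V$ minimize $\sin(\vw_i,\vv_i)$. There are
functions $\Delta_i$ such that, with $\Delta=\sum_ia_i\Delta_i$:
\begin{enumerate}
\item[(a)] the degree-$j$ Hermite part of $g_i(\vw_i\cdot\vx)-\Delta_i$ has norm at
most $|\hat g_i(j)|$, and has degree at most $r+\ell$ in the coordinates orthogonal to
$\vv_i$;
\item[(b)] $\|\Delta\|^2\le\kappa^2\,\Theta(V)/r$;
\item[(c)] $|\langle\rho,\Delta\rangle|\le5\ell B\,\Theta(V)/\sqrt r$ for every
$B\geq 0$ and every $(Ba_{\min})$-spread $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$ and drop the index. Replacing $\vv$ by $-\vv$ if necessary, write
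$\vw=c\vv+\theta\vz$, where $\vz\perp\vv$ is a unit vector, $\theta=\sin(\vw,\vv)$ and
$c=\sqrt{1-\theta^2}$. Expand
\[
 \vw^{\otimes j}=\sum_{S\subseteq[j]}c^{\,j-|S|}\,\theta^{|S|}\,\mathbf t_S ,
\]
where $\mathbf t_S$ has the factor $\vz$ in the positions of $S$ and $\vv$ elsewhere.
The $\mathbf t_S$ are orthonormal. The squared coefficients give the law of a random
set $S$ that contains each position independently with probability $\theta^2$.

Let $D_j$ be the sum of the terms with $|S\setminus[\ell]|>r$, and put
$\Delta_i=\sum_j\hat g(j)I_j(D_j)$. The remaining terms have $|S|\le r+\ell$, and their
sum has norm at most $1$. Together with \eqref{eq:product}, this gives (a).

\emph{Proof of (b).} The definition of $D_j$ ignores the first $\ell$ positions. Hence
$D_j=0$ for $j\le\ell$, and otherwise $D_j=\vw^{\otimes\ell}\otimes U_j$ for a tensor
$U_j$. By Markov's inequality,
$\|U_j\|^2=\Pr[|S\setminus[\ell]|>r]\le j\theta^2/r$. Restoring the index $i$, and
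using \eqref{eq:frame} and \eqref{eq:sobolev},
\[
 \|\Delta\|^2\le\sum_{j>\ell}\Big\|\sum_i\vw_i^{\otimes\ell}\otimes
 a_i\hat g_i(j)U_{i,j}\Big\|^2
 \le\kappa^2\sum_i\frac{a_i^2\theta_i^2}{r}\sum_jj\,\hat g_i(j)^2
 \le\frac{\kappa^2\Theta(V)}r .
\]

\emph{Proof of (c).} Since $a_{\min}|a_i|\le a_i^2$, it suffices to show that
$|\langle\rho,\Delta_i\rangle|\le5\ell\beta\theta^2/\sqrt r$ for every $\beta$-spread
$\rho$. The bound on $\|U_j\|$ gives $\|\Delta_i\|\le\theta/\sqrt r$, which settles the
case $\theta>1/2$. Assume that $\theta\le1/2$.

Let $D_j'$ be the sum of the terms with $|S|>r$, and put
$\Delta_i'=\sum_j\hat g(j)I_j(D_j')$. We first compare $\Delta_i'$ with $\Delta_i$. The
difference $D_j'-D_j$ vanishes for $j\le r$. For $j>r$, every set that occurs in it has
size greater than $r$ and meets $[\ell]$. Among the sets of size $s$, at most a fraction
$\ell s/j$ meet $[\ell]$. As $I_j(\mathbf t_S)$ depends only on $|S|$,
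\eqref{eq:product} yields
\[
 \|I_j(D_j'-D_j)\|^2\le\sum_{s>r}\Pr[|S|=s]\Big(\frac{\ell s}j\Big)^2
 \le\frac{2\ell^2}{j^2}\,\E\big[|S|(|S|-1)\big]\le2\ell^2\theta^4 .
\]
By \eqref{eq:sobolev}, $\|\Delta_i'-\Delta_i\|\le\sqrt2\,\ell\theta^2/\sqrt r$.

Next, restrict $\Delta_i'$ to the hyperplane $\vv\cdot\vx=t$. By \eqref{eq:product}, the
restriction is the part of degree greater than $r$ of the function
$\zeta\mapsto g(ct+\theta\zeta)$, where $\zeta=\vz\cdot\vx$. Let $m(t)$ be its norm. We
may assume $\theta>0$.

Suppose first that $g=\sigma(\cdot-b)$, and let $s=(ct-b)/\theta$. After subtracting an
affine function of $\zeta$, the derivative is bounded by $\theta$ and is supported on a
half-line of Gaussian measure at most $e^{-s^2/2}$. By \eqref{eq:sobolev},
$m(t)\le\theta e^{-s^2/4}/\sqrt r$. Hence
\[
 \int m(t)\,dt\le\frac{2\sqrt\pi\,\theta^2}{c\sqrt r}\le\frac{4.1\,\theta^2}{\sqrt r}.
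\]
By Definition~\ref{def:class}(i), a general $g$ is an affine function plus
$\int(\sigma(\cdot-b)-\sigma(-b))\,d\mu(b)$, where $\mu$ is a signed measure of total
variation at most $1$. Minkowski's inequality gives the same bound on $\int m$.

Since $\rho$ is $\beta$-spread, $\E_\G[\rho^2\mid\vv\cdot\vx=t]\,\varphi(t)\le\beta^2$
for almost every $t$. Cauchy--Schwarz on each hyperplane gives
\[
 |\langle\rho,\Delta_i'\rangle|\le\beta\int m(t)\sqrt{\varphi(t)}\,dt
 \le3\beta\theta^2/\sqrt r .
\]
Therefore $|\langle\rho,\Delta_i\rangle|\le(3+\sqrt2\,\ell)\beta\theta^2/\sqrt r
\le5\ell\beta\theta^2/\sqrt r$.
\end{proof}

\section{Noisy Tensor Reconstruction}

We view a tensor that is symmetric in its last two modes as a linear map $T$ from
$\R^{N'}$ to the symmetric $N\times N$ matrices, where $N\ge2$. This loses nothing in
Theorem~\ref{thm:tensor}, because symmetrizing does not increase $\|E\|_F$.

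\subsection{Overview of the Algorithm and Its Analysis}

The algorithm looks for matrices in the range of $T$ that are nearly of rank one. It
uses a threshold $\tau$, which should match the noise affecting the component being
sought. Given an accuracy $\xi\in(0,1)$, set
\[
 \tau_0=\xi/\sqrt N,\qquad\alpha=1/(160\kappa^2),\qquad\Lambda=2\kappa^3/\alpha .
\]
Start with a list containing one arbitrary unit vector. For each
$\tau\in\{\tau_0,2\tau_0,4\tau_0,\dots\}$ with $\tau\le1$, repeat the following two
stages $N^{O(\kappa^{14})}\log(2/\delta)$ times, and add every result to the list.

\medskip\noindent\textbf{Stage 1.} Compute a singular value decomposition
$T(\vu_m)=s_mM_m$, with orthonormal vectors $\vu_m$ and Frobenius-orthonormal symmetric
matrices $M_m$. Keep only the indices with $s_m\ge\tau$. Let $J$ be the projection onto
the eigenvectors of $\sum_mM_m^2$ with eigenvalue at most $\Lambda^2$. Draw a standard
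Gaussian vector $\vg$, and let $\vv$ be a top unit eigenvector of $X=\sum_mg_mJM_mJ$.

\medskip\noindent\textbf{Stage 2.} Repeat $\lceil\log_2(1/\tau_0)\rceil$ times: solve the
least squares problem below, and replace $\vv$ by $\vz/\|\vz\|$.

\begin{optprob}\label{op:newton}
With $Z(\vz)=\vv\vz^T+\vz\vv^T-\vv\vv^T$,
\[
 \underset{\vu,\vz}{\text{minimize}}\quad\|T(\vu)-Z(\vz)\|_F^2+\tau^2\|\vu\|^2
 \qquad\text{subject to}\quad\vz\cdot\vv=1 .
\]
\end{optprob}

Stage 1 comes within a small constant angle of a given component with
inverse-polynomial probability. Stage 2 is a Gauss--Newton iteration, since
$Z(\vz)=\vz\vz^T-(\vz-\vv)(\vz-\vv)^T$ is the linearization of $\vz\vz^T$ at $\vv$.

\subsection{Formal Version of Theorem~\ref{thm:tensor} and Its Proof}

\begin{theorem}[Formal Version of Theorem~\ref{thm:tensor}]\label{thm:tensorformal}
Let $T=T_0+E$, where $T_0(\vu)=\sum_{i=1}^k\lambda_i(\vp_i\cdot\vu)\,\vq_i\vq_i^T$.
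Suppose that $\lambda_i>0$, that $(\vp_i)$ and $(\vq_i)$ are both $\kappa$-conditioned,
and that $\|T_0\|_F\le1$. The algorithm above runs in time
$N^{O(\kappa^{14})}\poly(N',\log(2/\xi),\log(2/\delta))$. With probability at least
$1-\delta$, its list $V$ satisfies
\[
 \sum_i\lambda_i^2\sin^2(\vq_i,V)\le O(\kappa^8)\,\big(\|E\|_F^2+\xi^2\big).
\]
\end{theorem}

\begin{proof}
We begin by dividing the noise among the components. Let $\Pi$ be the orthogonal
projection onto the span of the matrices $\vq_j\vq_j^T$, and let
$E'=(I-\Pi)E=(I-\Pi)T$. For a vector $\vq$, let $E'[\vq]$ denote the linear map
$\vu\mapsto E'(\vu)\vq$. Define
\[
 e_i^2=\|E(\vp_i^*)\|_F^2+\|E'[\vq_i^*]\|_F^2+\|E'[\vq_i]\|_F^2 .
\]
Each of the families $(\vp_i^*)$, $(\vq_i^*)$ and $(\vq_i)$ forms a matrix of operator
norm at most $\kappa$. Hence
\begin{equation}\label{eq:sum}
 \sum_ie_i^2\le3\kappa^2\|E\|_F^2 .
\end{equation}

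Fix $i$ and drop the index. Let $\tau$ be the least of $\tau_0,2\tau_0,\dots$ that is at
least $e$, so that $\tau\le2e+\tau_0$. We show that, with probability at least
$1-\delta/N$,
\begin{equation}\label{eq:one}
 \lambda\sin(\vq,V)\le160\kappa^3\tau .
\end{equation}
The theorem then follows from \eqref{eq:sum}, the bound $k\le N$, and a union bound.

Let $\nu=\kappa\tau/\lambda$. If $\nu>\alpha$, then \eqref{eq:one} holds for any
nonempty list. So assume $\nu\le\alpha$. By \eqref{eq:frame} we have
$\lambda\le\kappa\|T_0\|_F\le\kappa$. Thus $\tau\le\nu<1$, and the algorithm tries this
value of $\tau$.

We use two facts. Let $\vu_*=\vp^*/\lambda$ and $P=I-\vq\vq^T$. First,
$T_0(\vu_*)=\vq\vq^T$, so
\begin{equation}\label{eq:witness}
 \|T(\vu_*)-\vq\vq^T\|_F\le e/\lambda\le\nu,\qquad\tau\|\vu_*\|\le\nu .
\end{equation}
Second, every matrix in the range of $\Pi$ maps $\vq^*$ to a multiple of $\vq$. So for
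all $\vu$,
\begin{equation}\label{eq:isolate}
 \|P\,T(\vu)\vq^*\|=\|P\,E'(\vu)\vq^*\|\le e\|\vu\|\le\tau\|\vu\| .
\end{equation}

\medskip\noindent\textbf{Analysis of Stage 1.} All sums over $m$ run over the indices
that were kept. Let $M_*=\sum_mc_mM_m$ be the projection of $\vq\vq^T$ onto the span of
the $M_m$. The distance from $T(\vu_*)$ to this span is at most $\tau\|\vu_*\|$. By
\eqref{eq:witness}, $\|M_*-\vq\vq^T\|_F\le2\alpha$. In particular $0<\|\vc\|\le1$.

Next we show that $J$ nearly preserves $\vq$. Write $M_m=\Pi M_m+E'(\vu_m)/s_m$. For the
second term,
\[
 \sum_m\|E'(\vu_m)\vq\|^2/s_m^2\le e^2/\tau^2\le1 .
\]
For the first term, the map $M\mapsto(\Pi M)\vq$ is a composition of three maps:
\begin{itemize}
\item the map sending $M$ to the coefficients $(t_j)$ in $\Pi M=\sum_jt_j\vq_j\vq_j^T$,
which has operator norm at most $\kappa$ by \eqref{eq:frame};
\item the diagonal map $t_j\mapsto(\vq_j\cdot\vq)\,t_j$, whose Frobenius norm
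$(\sum_j(\vq_j\cdot\vq)^2)^{1/2}$ is at most $\kappa$;
\item the map $(t_j)\mapsto\sum_jt_j\vq_j$, which has operator norm at most $\kappa$.
\end{itemize}
The composition has Frobenius norm at most $\kappa^3$. As the $M_m$ are orthonormal,
$\sum_m\|(\Pi M_m)\vq\|^2\le\kappa^6$. Consequently
\[
 \vq^T\Big(\sum_mM_m^2\Big)\vq=\sum_m\|M_m\vq\|^2\le(\kappa^3+1)^2\le\alpha^2\Lambda^2 .
\]
It follows that $\|(I-J)\vq\|\le\alpha$, and so
$\|JM_*J-\vq\vq^T\|_\op\le4\alpha$.

Write $\vg=\chi\vc+\vg'$ with $\vg'\perp\vc$. The scalar $\chi$ is a centered Gaussian of
variance at least $1$, and it is independent of $\vg'$. We have $X=\chi JM_*J+X'$, where
$X'=\E[X\mid\vg']$. Moreover,
$\sum_m(JM_mJ)^2\preceq J(\sum_mM_m^2)J\preceq\Lambda^2I$. By Jensen's inequality and
Theorem~\ref{thm:series},
\[
 \E\|X'\|_\op\le\E\|X\|_\op\le\Lambda':=\Lambda\sqrt{2\ln(2N)} .
\]
The events $\|X'\|_\op\le2\Lambda'$ and $\chi\ge2\Lambda'/\alpha$ are independent. The
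first has probability at least $1/2$. The second has probability at least
$N^{-O(\kappa^{14})}$, since $\Lambda/\alpha=O(\kappa^7)$. So with probability at least
$1-\delta/N$, both occur in some repetition.

In that repetition $\|X/\chi-\vq\vq^T\|_\op\le5\alpha$. The top eigenvalue $\mu$ of
$X/\chi$ is then at least $1-5\alpha$, and $\mu P\vv=P(X/\chi-\vq\vq^T)\vv$. Thus
$\sin(\vq,\vv)=\|P\vv\|\le6\alpha\le1/(10\kappa)$.

\medskip\noindent\textbf{Analysis of Stage 2.} Suppose that
$\theta=\sin(\vq,\vv)\le1/(10\kappa)$. Changing the sign of $\vv$ only changes the sign
of $\vz$, so we may assume that $c=\vq\cdot\vv=\sqrt{1-\theta^2}$.

The vector $\vz_0=\vq/c$ is feasible, and
$\|Z(\vz_0)-\vq\vq^T/c^2\|_F=\|\vz_0-\vv\|^2=\theta^2/c^2$. By \eqref{eq:witness}, the
pair $(\vu_*/c^2,\vz_0)$ has objective value at most $\omega^2$, where
$\omega=(2\nu+\theta^2)/c^2$. So a minimizer $(\vu,\vz)$ of Optimization
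Problem~\ref{op:newton} has $\|T(\vu)-Z(\vz)\|_F\le\omega$ and $\tau\|\vu\|\le\omega$.
Using \eqref{eq:isolate} and $\|\vq^*\|\le\kappa$, we obtain
\[
 \|PZ(\vz)\vq^*\|\le2\kappa\omega,\qquad
 \|PZ(\vz_0)\vq^*\|\le\kappa\theta^2/c^2\le\kappa\omega .
\]
Let $\vd=\vz-\vz_0$. Since $Z(\vz)-Z(\vz_0)=\vd\vv^T+\vv\vd^T$, subtraction gives
\[
 \big\|(\vv\cdot\vq^*)P\vd+(\vd\cdot\vq^*)P\vv\big\|\le3\kappa\omega .
\]
Now $\vv\cdot\vq^*\ge c-\kappa\theta$ and $\|P\vv\|=\theta$. Also $\vd\perp\vv$, so
$|\vd\cdot\vq|\le\theta\|\vd\|$ and $\|P\vd\|\ge c\|\vd\|$. The left side is therefore at
least $((c-\kappa\theta)c-\kappa\theta)\|\vd\|\ge0.79\|\vd\|$. Because $\|\vz\|\ge1$,
$P\vz=P\vd$ and $c^2\ge0.99$, the new sine is at most
\[
 \|\vd\|\le4\kappa(2\nu+\theta^2)\le8\kappa\nu+\theta/2 .
\]
This is again at most $1/(10\kappa)$, as $8\kappa\nu\le1/(20\kappa)$. At the end of Stage
2 the sine is at most $16\kappa\nu+\tau_0\le17\kappa\nu$. Thus
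$\lambda\sin(\vq,V)\le17\kappa^2\tau$, which proves \eqref{eq:one}.
\end{proof}

\subsection{An Implication for Networks}

\begin{corollary}\label{cor:dir}
Let $f\in\Net(\ell,\kappa)$ satisfy $\|f\|\le2\kappa$. Then $\sum_ia_i^2\le8\kappa^6$.
Moreover, given the ability to evaluate a function $h$ with $|h|\le Y$, one can compute
a list $V$ of unit vectors in $\R^n$ such that, with probability at least $1-\delta$,
\[
 \Theta(V)\le K\big(\|h-f\|^2+\xi^2\big),\qquad\text{where }1\le K=O(\kappa^{10}).
\]
The running time is $n^{O(\ell\kappa^{14})}\poly(Y,1/\xi,1/\delta)$, and the size of $V$
does not depend on $Y$.
\end{corollary}

\begin{proof}
Let $N=n^\ell$ and $j_0=\max\{3\ell,\lceil2\kappa^2\rceil\}$. Below, $j$ ranges from
$3\ell$ to $j_0$. For a function $F$, define a linear map $T_F$ on
$\bigoplus_j(\R^n)^{\otimes(j-2\ell)}$ as follows. Contract the $j$th block of the
argument with $F_{[j]}$, add the results, and view the sum as a symmetric $N\times N$
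matrix. Then $\|T_F\|_F^2=\sum_j\|F_{[j]}\|^2\le\|F\|^2$.

By Definition~\ref{def:class}(ii) and \eqref{eq:sobolev}, the number
$m_i=(\sum_j\hat g_i(j)^2)^{1/2}$ satisfies $m_i^2\ge1/(2\kappa^2)$. Since
$f_{[j]}=\sum_ia_i\hat g_i(j)\vw_i^{\otimes j}$, we have
$T_f(\vu)=\sum_i\lambda_i(\vp_i\cdot\vu)\vq_i\vq_i^T$ with
\[
 \vq_i=\vw_i^{\otimes\ell},\qquad\lambda_i=|a_i|m_i,\qquad
 \vp_i=\vq_i\otimes\Big(\frac{\operatorname{sign}(a_i)}{m_i}
 \bigoplus_j\hat g_i(j)\,\vw_i^{\otimes(j-3\ell)}\Big).
\]
The vector in parentheses is a unit vector, so the $\vp_i$ are $\kappa$-conditioned by
\eqref{eq:frame}. Again by \eqref{eq:frame},
$\sum_ia_i^2\le2\kappa^2\sum_i\lambda_i^2\le2\kappa^4\|T_f\|_F^2\le8\kappa^6$.

Using Gaussian samples that we draw ourselves, estimate the Hermite coefficients of $h$
up to degree $j_0$, to total Euclidean error $\xi$. This gives $T$ with
$\|T-T_f\|_F\le\|h-f\|+\xi$. Apply Theorem~\ref{thm:tensorformal} to $T/(2\kappa)$ with
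accuracy $\xi/(2\kappa)$. The resulting list $V'\subset\R^N$ satisfies
$\sum_i\lambda_i^2\sin^2(\vq_i,V')\le O(\kappa^8)(\|h-f\|^2+\xi^2)$.

View each $A\in V'$ as an $n\times n^{\ell-1}$ matrix, and put a top left singular vector
$\vv$ of $A$ into $V$. Suppose that $\sin(\vw^{\otimes\ell},A)=\theta$. Then
$\|A^T\vv\|^2\ge\|A^T\vw\|^2\ge1-\theta^2$, so $\|(I-\vv\vv^T)A\|_F\le\theta$. Also,
$\vw^{\otimes\ell}$ is within $\theta$ of $cA$ for some $|c|\le1$. Hence
$\sin(\vw,\vv)=\|(I-\vv\vv^T)\vw^{\otimes\ell}\|_F\le2\theta$. The claim follows because
$a_i^2\le2\kappa^2\lambda_i^2$.
\end{proof}

\section{Learning Wide Networks}

\subsection{Overview of the Algorithm and Its Analysis}

The algorithm is given $\ell,\kappa,B,\eta,\eps$ and $\delta$. With $K$ as in
Corollary~\ref{cor:dir}, let $r\ge\ell$ be the least integer such that
\begin{equation}\label{eq:gamma}
 \gamma:=\frac{10\kappa\ell B}{\sqrt r}+\frac{3\kappa^3}{\eta r}\le\frac1{34K\kappa}.
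\end{equation}
Note that $r$ does not depend on $n$, $k$ or $\eps$. Set
\[
 \xi=\frac\eps{11\kappa},\qquad W=3\kappa^3n^{\ell/2},\qquad
 R=\lceil W^2/\xi^2\rceil,\qquad t_*=\lceil\log_2(8\kappa^6/\xi)\rceil .
\]

For a unit vector $\vv$, complete $\vv$ to an orthonormal basis. The \emph{features} of
$\vv$ are the products of Hermite polynomials in this basis that have degree at most $R$
along $\vv$ and total degree at most $r+\ell$ in the other coordinates. They are
orthonormal in $L^2(\G)$, and there are at most $(R+1)n^{r+\ell}$ of them. For a list
$V$, let $\Phi_V(\vx)$ be the vector of the features of all its members. Let $M$ be an
upper bound on the length of $\Phi_V$ when $V$ consists of one vector together with
$t_*$ lists from Corollary~\ref{cor:dir}.

Features of high degree have very large fourth moments, so we do not minimize the square
loss directly. Let $Y=36\kappa W^2\sqrt M/\xi$, and let $\clip(t)$ be the point of
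$[-Y,Y]$ nearest to $t$. Define the surrogate loss
\[
 \srisk(F)=\E_{(\vx,y)\sim\D}\big[(F(\vx)-y)^2-(F(\vx)-\clip F(\vx))^2\big].
\]
As a function of $t=F(\vx)$, the integrand is convex, with derivative $2(\clip(t)-y)$.

\begin{optprob}\label{op:reg}
\[
 \underset{\vc}{\text{minimize}}\quad\srisk(\vc\cdot\Phi_V)
 \qquad\text{subject to}\quad\|\vc\|\le3W .
\]
\end{optprob}

We call a function \emph{feasible} if it equals $\vc\cdot\Phi_V$ for some such $\vc$.

\begin{lemma}\label{lem:reg}
Let $F^*$ be an optimal solution of Optimization Problem~\ref{op:reg}. Every feasible $F$
satisfies
\begin{gather}
 \risk(\clip F)-\xi\le\srisk(F)\le\risk(F),\label{eq:sandwich}\\
 \|\clip F-\clip F^*\|_\D^2\le\srisk(F)-\srisk(F^*).\label{eq:gain}
\end{gather}
With probability at least $1-\delta$, a feasible $F$ with
$\srisk(F)\le\srisk(F^*)+\xi$ can be found in time $\poly(n,M,Y,1/\delta)$.
\end{lemma}

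\begin{proof}
The upper bound in \eqref{eq:sandwich} is immediate. For the lower bound, the integrand
equals
\[
 (\clip(t)-y)^2+2(t-\clip(t))(\clip(t)-y)\ge(\clip(t)-y)^2-2|t|\,y^2/Y .
\]
Since $\|F\|_\D\le3W\sqrt{\kappa M}$ and $\E[y^4]\le1$, we have
$\E[2|F|y^2/Y]\le\xi$.

A convex function $\psi$ with $2$-Lipschitz derivative satisfies
\[
 \psi(t)-\psi(s)-\psi'(s)(t-s)\ge\tfrac14(\psi'(t)-\psi'(s))^2 .
\]
Apply this to the integrand with $t=F(\vx)$ and $s=F^*(\vx)$, and take expectations. The
expectation of $\psi'(s)(t-s)$ is nonnegative, because $F^*$ is optimal over a convex set.
This proves \eqref{eq:gain}.

Up to an additive constant, the labels enter the objective only through the term
$-2\vc\cdot\vb$, where $\vb=\E[y\,\Phi_V(\vx)]$. Truncating $y$ at a level $Z$ changes each
entry of $\vb$ by at most $\sqrt\kappa/Z$, and leaves a variance of at most $\kappa Z^2$. So
polynomially many examples estimate $\vb$ to within $\xi/(24W)$. Using the estimate changes
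the objective by at most $\xi/4$ at every feasible point. The new objective is convex, and
its stochastic gradients have second moment $O(\kappa MY^2)$. By Theorem~\ref{thm:sgd} and
Markov's inequality, we can minimize it to within $\xi/2$.
\end{proof}

\subsection{Description of the Output Hypothesis}

Let $V_0$ consist of one arbitrary unit vector. For $t=0,1,\dots,t_*$:
\begin{enumerate}
\item Using fresh examples, solve Optimization Problem~\ref{op:reg} for the list $V_t$ to
within $\xi$. Call the solution $F_t$, and let $h_t=\clip F_t$.
\item If $t<t_*$, apply Corollary~\ref{cor:dir} to $h_t$, and add the resulting list to
$V_t$ to form $V_{t+1}$.
\end{enumerate}
Each call is made with failure probability $\delta/(2t_*+1)$. The output is $h=h_{t_*}$.

\subsection{Formal Version of Theorems~\ref{thm:ptas} and~\ref{thm:exact} and Its Proof}

\begin{theorem}\label{thm:formal}
Let $B\ge0$, $\eta\in(0,1]$ and $\eps,\delta\in(0,1)$, and let $\D$ be $\kappa$-Gaussian.
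Let $f\in\Net(\ell,\kappa)$, and write $\bar y-f=\rho_1+\rho_2$ in any way such that
$\rho_1$ is $(Ba_{\min})$-spread. With probability at least $1-\delta$, the output satisfies
\[
 \risk(h)\le\min\big\{1,\ \risk(f)+\eta\,\|\rho_2\|_\D^2\big\}+\eps .
\]
The sample complexity and running time are $n^{C}\poly(1/\eps,1/\delta)$, where
$C=\poly(\ell,\kappa,B,1/\eta)$.
\end{theorem}

\begin{proof}
The running time follows from the choice of parameters. Assume that all calls succeed.

Let $\goal=\risk(f)+\eta\|\rho_2\|_\D^2$, and let $F_t^*$ be an exact optimum in round $t$.
The lists are nested, so $\srisk(F_t^*)$ does not increase with $t$. By
\eqref{eq:sandwich},
\begin{equation}\label{eq:out}
 \risk(h)\le\srisk(F_t^*)+2\xi\qquad\text{for every }t\le t_* .
\end{equation}
The zero function is feasible and has loss at most $1$. So we may assume $\goal\le1$. Then
$\|\bar y-f\|_\D\le1$ and $\|f\|_\D\le2$, and hence $\|f\|\le2\kappa$.

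We record some consequences. By Corollary~\ref{cor:dir},
$\Theta(V_0)\le\sum_ia_i^2\le8\kappa^6$. Since $k\le n^\ell$, we get $\sum_i|a_i|\le W$.
Since $\|g_i\|\le1$, we get $\|f_0\|\le2W$. In $L^4(\G)$, each $g_i$ has norm at most $2$
and $f_0$ has norm at most $2\|f_0\|$, so $f$ has norm at most $6W$. Therefore
\begin{equation}\label{eq:clipf}
 \|f-\clip f\|\le\|f^2\|/Y\le36W^2/Y\le\xi .
\end{equation}

\medskip\noindent\textbf{A feasible competitor.} Fix a round $t$. Let
$\Theta_t=\Theta(V_t)$ and $s_t=\gamma\Theta_t+4\kappa\xi$. Take $\Delta$ from
Lemma~\ref{lem:approx} for the list $V_t$, and let $p$ be the part of $f-\Delta$ of Hermite
degree at most $R$.

By Lemma~\ref{lem:approx}(a), $p$ is the sum of $f_0$ and $k$ functions, of which the $i$th
has norm at most $|a_i|$ and lies in the span of the features of $\vv_i$. So $p$ has a
coefficient vector of norm at most $3W$, and is feasible. By the same item and
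\eqref{eq:sobolev}, $\|p-(f-\Delta)\|\le W/\sqrt R\le\xi$. With
Lemma~\ref{lem:approx}(b), this gives
\begin{equation}\label{eq:close}
 \|p-f\|_\D^2\le\frac{2\kappa^3\Theta_t}r+2\kappa\xi^2\le s_t .
\end{equation}
Expanding the square,
\begin{align*}
 \risk(p)&=\risk(f)+2\,\E_\D[(\bar y-f)(f-p)]+\|p-f\|_\D^2\\
 &\le\risk(f)+2\,\E_\D[\rho_1\Delta]+2\,\E_\D[\rho_2\Delta]+2\sqrt\kappa\,\xi+\|p-f\|_\D^2 .
\end{align*}
The product of $\rho_1$ with the density of the marginal relative to $\G$ is
$(\kappa Ba_{\min})$-spread. So Lemma~\ref{lem:approx}(c) gives
$2\,\E_\D[\rho_1\Delta]\le10\kappa\ell B\,\Theta_t/\sqrt r$. By
Lemma~\ref{lem:approx}(b),
\[
 2\,\E_\D[\rho_2\Delta]\le\eta\|\rho_2\|_\D^2+\frac{\|\Delta\|_\D^2}\eta
 \le\eta\|\rho_2\|_\D^2+\frac{\kappa^3\Theta_t}{\eta r}.
\]
Combining these bounds with \eqref{eq:gamma}, \eqref{eq:sandwich} and \eqref{eq:close},
\begin{equation}\label{eq:comp}
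 \srisk(F_t^*)\le\srisk(p)\le\risk(p)\le\goal+s_t .
\end{equation}

\medskip\noindent\textbf{Progress in each round.} If $\srisk(F_t^*)\le\goal$ for some $t$,
we are done by \eqref{eq:out}. Assume that this never happens. Then \eqref{eq:comp} gives
$\srisk(p)-\srisk(F_t^*)\le s_t$. Consider the sequence of functions
\[
 h_t,\quad\clip F_t^*,\quad\clip p,\quad\clip f,\quad f .
\]
Consecutive functions have squared distance at most $s_t$ under $\D$. For the first two
pairs this follows from \eqref{eq:gain}. For the third it follows from \eqref{eq:close},
since $\clip$ is $1$-Lipschitz. For the last it follows from \eqref{eq:clipf}. Hence
$\|h_t-f\|^2\le16\kappa s_t$. By Corollary~\ref{cor:dir} and \eqref{eq:gamma}, for $t<t_*$,
\[
 \Theta_{t+1}\le K(16\kappa s_t+\xi^2)\le17K\kappa\,s_t
 \le\frac{\Theta_t}2+68K\kappa^2\xi .
\]
Therefore $\Theta_{t_*}\le\xi+136K\kappa^2\xi$, and so $s_{t_*}\le9\kappa\xi$. Finally,
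\eqref{eq:out} and \eqref{eq:comp} give $\risk(h)\le\goal+11\kappa\xi=\goal+\eps$.
\end{proof}

For Theorem~\ref{thm:ptas}, take $B=0$ and $\rho_1=0$. Since
$\risk(F)=\risk(\bar y)+\|F-\bar y\|_\D^2$ for every $F$, we get the stronger statement
\[
 \|h-\bar y\|_\D^2\le(1+\eta)\,\|f-\bar y\|_\D^2+\eps .
\]
For Theorem~\ref{thm:exact}, take $\eta=1$ and $\rho_2=0$. In both cases we apply
Theorem~\ref{thm:formal} to one network whose loss is within $\eps$ of the relevant
infimum, and rescale $\eps$.

\subsubsection*{Discussion: Dependence on the Conditioning}

The proof gives $C=O(\kappa^{24}\ell^2B^2+\kappa^{14}(\ell+1/\eta))$. We have not tried to
optimize this exponent, and the algorithm is not practical as stated.

The polynomial dependence does have a useful consequence. Consider ReLU networks without
biases in which we assume only that $|\vw_i\cdot\vw_j|\le0.99$ for $i\ne j$.
Definition~\ref{def:class}(iii) holds with $\ell=O(\log k)$. Since $\hat\sigma(j)^2$ is of
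order $j^{-5/2}$ for even $j$, condition (ii) holds with $\kappa=\poly(\ell)$. So
Theorems~\ref{thm:ptas} and~\ref{thm:exact} hold for these networks with running time
$n^{\mathrm{polylog}(k)}\poly(1/\eps)$.

\subsection{Application: Convex Piecewise-Linear Fitting and Other Activations}
\label{sec:apps}

For affine functions $A$ and $A'$, we have $\max(A,A')=A'+\sigma(A-A')$. The terms $A'$ can
be collected in $f_0$. This gives the following.

\begin{corollary}
Theorems~\ref{thm:ptas} and~\ref{thm:exact} hold for the functions
$\sum_{i=1}^k\max(A_i(\vx),A_i'(\vx))$, for all $k$, whenever the network
$\sum_i\sigma(A_i-A_i')$ is well conditioned.
\end{corollary}

A leaky or parametric ReLU is a linear function plus a multiple of a ReLU, so networks of
these units are covered in the same way. The sigmoid, $\tanh$ and softplus functions
satisfy Definition~\ref{def:class}(i) after rescaling, and they are not polynomials. By
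compactness, they satisfy (ii) for a constant $\kappa$ when the biases are bounded and the
norms of the weight vectors lie between two positive constants. The algorithm is never told
which activations occur.

\section{Hardness of Improving the Exponent}\label{sec:hard}

We first exhibit more spread functions.

\begin{lemma}\label{lem:lip}
If $|\rho|\le\psi$, where $\psi$ is $\beta$-Lipschitz and $\|\psi\|\le\beta$, then $\rho$
is $2\beta$-spread.
\end{lemma}

\begin{proof}
For a unit vector $\vv$, the function $m(t)=\E_\G[\psi^2\mid\vv\cdot\vx=t]^{1/2}$ is
$\beta$-Lipschitz and has Gaussian mean at most $\beta$. So $m(t)\le\beta(2+|t|)$. Finally,
$(2+|t|)^2\varphi(t)\le4$ for all $t$.
\end{proof}

We use the following lower bound. See \cite{DKPZ} for a sharper form, and \cite{DKR} for a
cryptographic counterpart.

\begin{theorem}[\cite{DKZ,GGK}]\label{thm:sq}
There is $c>0$ such that the following holds for every small fixed $\eps$ and all large
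$n$. Suppose that a statistical query algorithm achieves square loss $\opt+\eps$ against
the functions $a\,\sigma(\vw\cdot\vx)$ with $|a|\le1$ and $\|\vw\|=1$, whenever the
marginal is $\G$ and the labels lie in $[-1,1]$. Then its number of queries or its inverse
tolerance is at least $n^{\Omega(\eps^{-c})}$.
\end{theorem}

\begin{corollary}
Suppose that a statistical query algorithm has the guarantee of Theorem~\ref{thm:formal}
for $\ell=1$ and a large enough absolute constant $\kappa$. Suppose that its number of
queries and inverse tolerance are at most $n^{C(B,\eta)}\poly(1/\eps)$. Then
$C(0,\eta)=\Omega(\eta^{-c})$ and $C(B,1)=\Omega(B^{c})$.
\end{corollary}

\begin{proof}
Let $f=a\,\sigma(\vw\cdot\vx)$ be as in Theorem~\ref{thm:sq}. At a cost of $O(\eps)$ in the
loss we may assume $|a|\ge\eps$, and then $f\in\Net(1,\kappa)$. We have
$|\bar y-f|\le1+|\vw\cdot\vx|$. So $\|\bar y-f\|\le2$, and $\bar y-f$ is $4$-spread by
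Lemma~\ref{lem:lip}. Running the algorithm with $(B,\eta)=(0,\eps)$, or with
$(B,\eta)=(4/\eps,1)$, therefore gives loss $\opt+O(\eps)$. Now apply
Theorem~\ref{thm:sq}.
\end{proof}

\section{Conclusions and Open Problems}

Under near-Gaussian marginals, a well-conditioned depth-two network of any width can be
matched in polynomial time up to a factor $1+\eta$. The factor is $1$ when the
misspecification is bounded in terms of the weakest hidden unit. Three questions seem
natural. The first is whether the same holds for all log-concave marginals, where Hermite
tensors are not available. The second is whether the false-positive guarantee of
\cite{GKKT} can be obtained in polynomial time for networks with a ReLU at the output. The
third is whether the exponent in Theorem~\ref{thm:tensorformal} can be made independent of
the condition number.

\end{document}
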